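# A Short Proof of the Corrected Stabilization Theorem for Stochastic Approximation with Trial Input Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given for a corrected form of the Vakhitov–Granichin–Gurevich theorem on tracking a drifting minimum with two noisy measurements per iteration. The assumptions on the problem are the original ones: strong convexity, Lipschitz gradients, bounded drift, and bounded noise independent of the trial perturbation. The printed theorem is false, and quadratic examples show that its exponent, its drift constant, and its dependence on the dimension must each be changed. With these three changes, the mean-square bound is proved at all time instants. The stabilization assertion is also proved exactly as printed in dimensions $d\le12$, and it is shown to fail in every higher dimension.

## 1. INTRODUCTION

In tracking problems, the minimum point of a mean-risk functional moves while it is being sought, and often only noisy values of the functional are available. Gradient methods for a moving minimum were studied in [1, 2]. When the gradient cannot be measured, one can use the randomized algorithms of [3–5], which perturb all coordinates at once. A centered perturbation that is independent of the observation noise removes this noise on the average, even if the noise is biased. This idea is developed in [3, 6].

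Vakhitov, Granichin, and Gurevich [7] stated an explicit bound on the mean-square tracking error of such an algorithm. Related algorithms were analyzed in [8, 9], and a Gaussian two-point method in [10]. The argument in [7] expands the squared residual into six terms. It estimates the mean of the step by splitting it into three parts, bounds the product of the step and the drift, and then splits the step again to bound its second moment. The analysis in [10] also rests on separate estimates of the bias and the second moment of the difference quotient.

The proof below uses a single decomposition, made before any expectation is taken. The Taylor remainder and the drift are both bounded for every realization, so they are merged into one bounded vector. The rest of the step is the perturbation multiplied by an affine function of the perturbation, and its two moments are given by exact identities. The bias of the algorithm therefore needs no separate treatment, and neither does its correlation with the drift.

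The ingredients are standard. A realization-wise expansion of the difference quotient appears, for example, in [11, proof of Lemma 1]. Drift is treated as an additive disturbance of a contraction in [1, 10, 12]. The closing step with a free parameter $\delta$ is taken from [7]. The simplification lies in how these tools are combined.

Theorem 1 of [7] is false in its printed form, so what is proved here is a corrected statement, together with the necessity of each correction. Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results and compares them with [7]. Section 5 contains the counterexamples. The proofs, which use only elementary inequalities, are in the Appendix.

## 2. FORMULATION OF THE PROBLEM

At the instant $n=1,2,\ldots$ one selects a point $x_n\in\mathbb R^d$ and observes

$$y_n=F(x_n,w_n,n)+v_n. \tag{1}$$

Here $F$ is differentiable in its first argument, the $w_n$ are independent identically distributed random vectors, and $v_n$ is the observation noise. The point to be tracked is

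$$\theta_n=\operatorname{argmin}_x f(x,n),\qquad f(x,n)=E_wF(x,w,n),\qquad n\ge0 .$$

For a sequence of estimates $\hat\theta_n$, we write

$$u_n=\|\hat\theta_n-\theta_n\|_{L^2},\qquad\text{where}\quad \|Z\|_{L^2}=(E\|Z\|^2)^{1/2}.$$

**Definition 1.** The estimates are *mean-square stabilized* if $\sup_n u_n<\infty$.

**Definition 2.** A finite number $\bar L$ is an *asymptotic boundary* of the residuals if $\limsup_n u_n\le\bar L$.

The following conditions are those of [7]. They are imposed for all admissible values of the arguments.

(**A**) Strong convexity, with $\mu>0$:
$$\langle\nabla f(x,n),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2 .$$

(**B**) Lipschitz continuity of the gradient:
$$\|\nabla F(x,w,n)-\nabla F(x',w,n)\|\le M\|x-x'\| .$$

(**C**) Near each $x$, the norm $\|\nabla F(\cdot,w,n)\|$ is dominated by an integrable function of $w$. Hence $\nabla f=E_w\nabla F$.

(**D**) Bounded drift:
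$$\|\theta_n-\theta_{n-1}\|\le A,\qquad E_w\|\nabla F(\theta_n,w,n)\|^2\le B,$$
$$E_{w,w'}|F(x,w,n)-F(x,w',n-1)|^2\le C\|x-\theta_{n-2}\|^2+D .$$

(**E**) The noise, whether random or not, satisfies $E|v_{2n}-v_{2n-1}|^2\le\sigma_v^2$.

Since $\nabla f(\theta_n,n)=0$, conditions (**A**)–(**C**) imply $\mu\le M$.

## 3. ESTIMATION ALGORITHM

Let the trial perturbations $\Delta_n\in\mathbb R^d$ have independent components equal to $\pm1/\sqrt d$ with equal probabilities. Only three of their properties are needed:

$$\|\Delta_n\|=1,\qquad E\Delta_n=0,\qquad E\Delta_n\Delta_n^{\mathrm T}=I/d. \tag{2}$$

Given $\hat\theta_0$ and $\alpha,\beta>0$, the algorithm of [7] is

$$\begin{cases}x_{2n-1}=\hat\theta_{2n-2}-\beta\Delta_n,\qquad x_{2n}=\hat\theta_{2n-2}+\beta\Delta_n,\\[2pt] \hat\theta_{2n-1}=\hat\theta_{2n-2},\qquad \hat\theta_{2n}=\hat\theta_{2n-2}-\dfrac{\alpha}{2\beta}\Delta_n(y_{2n}-y_{2n-1}).\end{cases} \tag{3}$$

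The independence condition of [7] is understood in the usual joint sense.

(**F**) The vectors $\Delta_n$, $w_{2n-1}$, $w_{2n}$ are mutually independent. Together they are independent of the collection formed by $\hat\theta_0$, the earlier $\Delta_k$ and $w_k$, and all $\theta_k$, $v_k$ with $k\le2n$.

If the drift is random, the functions $F(\cdot,\cdot,k)$, $k\le2n$, belong to this collection along with their minimum points, and (**A**)–(**D**) hold for each realization of them.

## 4. MEAN-SQUARE STABILIZATION OF ESTIMATES

Put

$$K=\frac{2\alpha\mu-18\alpha^2M^2}{d}-3C\frac{\alpha^2}{\beta^2},\qquad H=2A+\alpha\beta M,$$

$$L=A^2(8+45\alpha^2M^2)+18\alpha^2(M^2\beta^2+B)+\frac{\alpha^2}{\beta^2}(3D+\sigma_v^2).$$

**Theorem 1.** *Assume* (**A**)–(**F**), $u_0<\infty$, *and* $K>0$. *Then the estimates* (3) *are mean-square stabilized. Moreover, for every* $\delta>0$ *with* $\bar K=1-K+\delta H<1$,

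$$u_{2n+j}^2\le\bar K^n u_j^2+\frac{(L+H/\delta)(1-\bar K^n)}{1-\bar K},\qquad n\ge0,\quad j=0,1, \tag{4}$$

*where* $u_1\le u_0+A$.

Taking $\delta=(\sqrt{H^2+KL}-H)/L$ in (4) gives the asymptotic boundary

$$\bar L^\star=\frac{\sqrt{H^2+KL}+H}{K}. \tag{5}$$

The constant $L$ and the form of (4) and (5) are the same as in [7]. There are three differences.

1. In [7], the factor $\bar K^n$ is attached to the instant $n$. An iteration takes two instants, so the exponent must count iterations.
2. In [7], $H_0=A+\alpha\beta M$ stands in place of $H$. During one iteration, however, the minimum can move by $2A$.
3. In [7], the constant
$$K_0=2\alpha\mu-18\alpha^2M^2-3C\alpha^2/\beta^2$$
stands in place of $K$. The two agree for $d=1$. The factor $1/d$ from (2) is missing in formula (A.3) of [7].

Section 5 shows that none of these changes can be dropped, even when the other two are made.

The condition $K>0$ coincides with the printed condition $K_0>0$ if $d=1$ or $C=0$. The same proof also settles how far the printed condition guarantees stabilization. Put

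$$\kappa=\frac{2\alpha\mu-\alpha^2M^2}{d}-\frac{C\alpha^2}{4\beta^2}.$$

**Theorem 2.** *Assume* (**A**)–(**F**) *and* $u_0<\infty$. *If* $\kappa>0$, *the estimates* (3) *are mean-square stabilized. In particular,* $K_0>0$ *suffices whenever* $d\le12$ *or* $C=0$.

Example 1 shows that both the threshold $\kappa>0$ and the number 12 are sharp.

## 5. EXAMPLES

In both examples $v_n=0$, $\beta=1$, $\mu=M=1$, and $\hat\theta_0$ is nonrandom. Exact stability thresholds for two-point methods on quadratic models, in a different setting, are studied in [13].

**Example 1 (exponent and dimension).** Let

$$F(x,w,n)=\tfrac12\|x\|^2+\langle w,x\rangle,$$

where $w$ has independent components equal to $\pm\sqrt{C/2}$ with equal probabilities. Conditions (**A**)–(**F**) hold with $\theta_n=0$, $A=D=\sigma_v=0$, and $B=dC/2$. In particular, $H=H_0$. With $x=\hat\theta_{2n-2}$, the algorithm reads

$$\hat\theta_{2n}=x-\alpha\Delta_n\Big(\big\langle x+\tfrac12(w_{2n}+w_{2n-1}),\Delta_n\big\rangle+\tfrac12\langle w_{2n}-w_{2n-1},x\rangle\Big).$$

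By (2),

$$u_{2n}^2=(1-\kappa)u_{2n-2}^2+\alpha^2C/4. \tag{6}$$

Thus, for $C>0$, these estimates are stabilized if and only if $\kappa>0$.

Now take $\alpha=1/200$. First let $C=0$. Then $K_0>\alpha$, and we can fix $\delta>0$ such that $\bar K_0=1-K_0+\delta H<1-\alpha$.

- For $d=1$ we have $K=K_0$ and $u_2^2=(1-\alpha)^2u_0^2$. The printed exponent would give $u_2^2\le\bar K_0^2u_0^2+\mathrm{const}$, which is false for large $u_0$.
- For any $d\ge2$ we have $u_2^2\ge(1-\alpha)u_0^2$. Bound (4) with $K_0$ in place of $K$ would give $u_2^2\le\bar K_0u_0^2+\mathrm{const}$, which is again false for large $u_0$.

Next let $C=125$ and $d\ge13$. Then

$$K_0=7\alpha^2>0,\qquad \kappa=\Big(\frac{399}{d}-\frac{125}{4}\Big)\alpha^2<0 .$$

All the hypotheses of [7, Theorem 1] hold, yet $u_{2n}\to\infty$ by (6).

**Example 2 (drift).** Let $d=1$ and $F(x,w,n)=\frac12(x-n)^2$, so that $\theta_n=n$. Since

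$$F(x,w,n)-F(x,w',n-1)=\tfrac32-(x-\theta_{n-2}),$$

the conditions hold with $A=1$, $B=\sigma_v=0$, $C=2$, and $D=9/2$. Here $K=K_0=2\alpha-24\alpha^2$, which is positive for $\alpha<1/12$. The residual $e_n=\hat\theta_{2n}-\theta_{2n}$ satisfies

$$e_n=e_{n-1}-2-\alpha(1-\Delta_n/2)(e_{n-1}-3/2).$$

Hence $Ee_n\to3/2-2/\alpha$, and

$$\liminf_n u_{2n}\ge2/\alpha-3/2 .$$

Suppose that (4) were valid with $H=\lambda A+\alpha\beta M$ for some fixed $\lambda\ge0$. As $\alpha\to0$, we have $L\to8$, so (5) would give an asymptotic boundary with $\alpha\bar L^\star\to\lambda$. Therefore $\lambda\ge2$, and the coefficient of $A$ in $H$ is the smallest possible.

## 6. CONCLUSIONS

Once the Taylor remainder is merged with the drift, the mean-square analysis of algorithm (3) reduces to two moment identities. Under conditions (**A**)–(**F**), this gives the bound of [7], with three necessary corrections, at both even and odd instants. It also gives a sufficient condition for stabilization that is exact for the quadratic family of Example 1. The numerical coefficients in $K$ and $L$ were kept to match [7] and are not claimed to be optimal.

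## APPENDIX

**Proof of Theorem 1.** Fix $n\ge1$ and $m\in\{2n-2,\,2n-1\}$. In both cases $\hat\theta_m=\hat\theta_{2n-2}$ and $\hat\theta_{m+2}=\hat\theta_{2n}$. Write

$$x=\hat\theta_m,\qquad e=x-\theta_m,\qquad u=u_m,\qquad \Delta=\Delta_n,\qquad F_k=F(\cdot,w_k,k).$$

We may assume $u<\infty$. This holds for $m=0,1$ because $u_1\le u_0+A$, and the estimates below carry it from $m$ to $m+2$.

(1) *Decomposition of the step.* Put

$$g=\frac{\nabla F_{2n}(x)+\nabla F_{2n-1}(x)}2,\qquad \xi=\frac{F_{2n}(x)-F_{2n-1}(x)+v_{2n}-v_{2n-1}}{2\beta}.$$

By (**B**) and the mean value theorem,

$$\frac{y_{2n}-y_{2n-1}}{2\beta}=\langle g,\Delta\rangle+\xi+r,\qquad |r|\le M\beta .$$

Consequently,

$$\hat\theta_{m+2}-\theta_{m+2}=e-S-R,\qquad S=\alpha\Delta\big(\langle g,\Delta\rangle+\xi\big),$$

where $R=\theta_{m+2}-\theta_m+\alpha r\Delta$ satisfies $\|R\|\le H$.

By (**F**), $\Delta$ is independent of $(e,g,\xi)$. Hence (2) gives the identities

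$$E\langle e,S\rangle=\frac\alpha dE\langle e,g\rangle,\qquad s^2:=E\|S\|^2=\frac{\alpha^2}{d}E\|g\|^2+\alpha^2E\xi^2. \tag{A.1}$$

Expanding the square of $e-(S+R)$, we obtain

$$u_{m+2}^2\le u^2-\frac{2\alpha}dE\langle e,g\rangle+2Hu+(s+H)^2. \tag{A.2}$$

(2) *Use of the conditions.* For $k=2n-1,\,2n$, the point $x=\theta_m+e$ lies within $2A$ of $\theta_k+e$. So $\nabla F_k(x)$ differs from $\nabla F_k(\theta_k+e)$ by at most $2MA$. Averaging over $w_k$ and applying (**A**) gives $E\langle e,\nabla F_k(\theta_k+e)\rangle\ge\mu u^2$, while (**B**) and (**D**) give $\|\nabla F_k(\theta_k+e)\|_{L^2}\le Mu+\sqrt B$. Therefore

$$E\langle e,g\rangle\ge\mu u^2-2MAu,\qquad \|g\|_{L^2}\le Mu+2MA+\sqrt B. \tag{A.3}$$

Since $\|x-\theta_{2n-2}\|_{L^2}\le u+A$, conditions (**D**)–(**F**) also give

$$2\beta\|\xi\|_{L^2}\le\sqrt{C(u+A)^2+D}+\sigma_v. \tag{A.4}$$

(3) *The constants.* Only arithmetic remains. Put $a=\alpha M$ and $c=3C\alpha^2/\beta^2$. Since $\mu\le M$, we have $K+c\le(2a-18a^2)/d$. As $K>0$, it follows that $c\le2a/d$ and that $K$ and $c$ are both at most $1/18$.

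We use the Cauchy inequality $(\sum p_i)^2\le\sum\lambda_ip_i^2$, valid for positive weights with $\sum1/\lambda_i=1$. Take the weights $(3,\frac32)$ for $s+H$, the weights $(2,3,6)$ in (A.3), and the weights $(4,\frac43)$ in (A.4). Then

$$(s+H)^2\le\frac{6a^2u^2+36a^2A^2+18\alpha^2B}{d}+c(u+A)^2+\frac{\alpha^2}{\beta^2}(3D+\sigma_v^2)+\frac32H^2 .$$

Substitute this and (A.3) into (A.2). Leaving $2Hu$ intact, bound the other terms containing $Au$, and the term $\frac32H^2$, by

$$\Big(\frac{4a}d+2c\Big)Au\le\frac{8aAu}{d}\le\frac{12a^2u^2}{d}+\frac43A^2,\qquad \frac32H^2\le\frac{33}5A^2+\frac{33}2a^2\beta^2 .$$

The coefficient of $u^2$ becomes $1-2\alpha\mu/d+18a^2/d+c=1-K$. The terms free of $u$ add up to at most

$$\Big(\frac{33}5+\frac43+\frac1{18}\Big)A^2+36a^2A^2+\frac{33}2a^2\beta^2+18\alpha^2B+\frac{\alpha^2}{\beta^2}(3D+\sigma_v^2)\le L,$$

because the first bracket equals $719/90<8$. Thus, using $2u\le\delta u^2+1/\delta$,

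$$u_{m+2}^2\le(1-K)u_m^2+2Hu_m+L\le\bar Ku_m^2+L+H/\delta .$$

Since $0<\bar K<1$, iteration from $m=j$ yields (4). Any $\delta\in(0,K/H)$ is admissible, so the estimates are stabilized. ∎

**Proof of Theorem 2.** Items (1) and (2) above did not use $K>0$. By (A.1), (A.3), and (A.4),

$$s^2\le\Big(\frac{\alpha^2M^2}d+\frac{C\alpha^2}{4\beta^2}\Big)u^2+c_1(u+1),$$

and hence $s\le c_2(u+1)$. Here and below, the $c_i$ do not depend on $m$ or $u$. Now (A.2) and (A.3) give

$$u_{m+2}^2\le(1-\kappa)u_m^2+c_3(u_m+1)\le(1-\kappa/2)u_m^2+c_4 .$$

We have $0<\kappa\le1$ because $\mu\le M$, so the sequence $u_m$ is bounded.

Finally, if $d\le12$ or $C=0$, then $dC/4\le3C$. Hence $d\kappa\ge K_0$, and $K_0>0$ implies $\kappa>0$. ∎
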